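\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{mdframed,float,algorithm,algpseudocode}
\usepackage{hyperref}
\newmdenv[linewidth=2pt]{questionbox}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathcal F}
\newcommand{\hq}{\hat q_n}
\newcommand{\hm}{\hat\mu_n}
\newcommand{\hs}{\hat\sigma_n}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Optimal Offspring Laws Overestimate the Variance\\ of a Galton--Watson Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper settles whether the nonparametric maximum likelihood estimator of the
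offspring variance is consistent for a supercritical Galton--Watson process of
which only the generation sizes are observed. The first main theorem shows that
it is inconsistent for every offspring law with mean $\mu>1$ and finite positive
variance. The second determines, for aperiodic laws, exactly which growing caps
on the family size repair it. If the likelihood of $n$ generations is maximized
over all laws on $\{0,\dots,\kappa_n\}$, where $\kappa_n\to\infty$, then the
variance estimate is consistent if and only if $\kappa_n=o(\mu^{n/2})$. Without
a cap, the estimate is bounded in probability and exceeds the true variance with
probability tending to one. Our starting point is the optimization over the free
system that Lotfi and McQuillan introduced for stochastic L-systems.
\end{abstract}

\section{Introduction}

The Galton--Watson process is the basic model of a population whose members
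reproduce independently according to one offspring law \cite{AN}. Family
relations are seldom recorded, so the data often consist of the generation sizes
$Z_0,\dots,Z_n$ alone. For a growing population, Lockhart \cite{Lockhart} showed
under mild conditions that the offspring mean $\mu$ and variance $\sigma^2$ are
essentially the only parameters that can be estimated consistently from such
data.

Maximum likelihood is a common way of fitting the model. For example,
Braunsteins, Hautphenne and Kerlidis \cite{BHK} fit laws on $\{0,1,2\}$ and on
$\{0,1,2,3\}$ to counts of whooping cranes, and their simulations indicate that
the fitted variance converges. Gonz\'alez, Minuesa and del Puerto \cite{GMP}
compute nonparametric maximum likelihood estimates for controlled branching
processes. They prove consistency when the whole family tree is seen, and
illustrate it by simulation when only the sizes are seen.

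For the mean the theory is classical. The maximum likelihood estimator is the
number of children divided by the number of parents, whether or not the tree is
observed, and it is consistent \cite{Harris,Feigin,KL}. For the variance, Heyde
\cite{Heyde} and Dion \cite{Dion} gave consistent moment estimators, and Dion also
treated maximum likelihood based on a richer sample. The maximum likelihood
estimator based on the sizes has no known closed form. Its small-sample behaviour
was studied in \cite{DLL}. The closest asymptotic result that we know is due to
Guttorp and Lockhart, see \cite{Guttorp}. It obtains consistency from a uniform
local limit theorem when the maximization is confined to a class of laws with
uniform moment and aperiodicity bounds. (We describe that result from memory and
do not use it.) We have found no result that decides consistency when the
likelihood is maximized over all laws.

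We approach this problem through the work of Lotfi and McQuillan \cite{LM} on
stochastic L-systems. They form the free system of all productions that could
explain a given sequence of strings, and they maximize a posynomial with one term
for each derivation. For a single derivation, the optimal probabilities are the
frequencies of the productions. Over a one-letter alphabet their optimal system
is exactly the estimator that concerns us, although they do not consider its
statistical behaviour. What we take from their construction is that the optimum
must withstand \emph{every} candidate production. One such candidate is a family
of about $\sqrt{Z_n}$ children. Given probability about $1/Z_n$, it can absorb a
fluctuation of the last few generations, and it adds an amount of order one to
the variance.

This leads to two theorems, neither of which assumes more than a finite second
moment. Theorem~\ref{thm:one} proves that the unrestricted estimator is never
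consistent. Theorem~\ref{thm:two} finds the exact threshold for a cap on the
family size, which is a sieve in the sense of Grenander \cite{Grenander}. The
failure resembles that of the monotone density estimator at its endpoint
\cite{WS}, because the variance that a law displays in generation $j$ increases
with $j$. The main obstacle is to exclude irregular laws tailored to the
arithmetic of the observed numbers. Theorem~\ref{thm:bound} does so, and thereby
derives from the data the regularity that is usually assumed.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:tools} states the
two questions and collects the tools. Sections~\ref{sec:one} and~\ref{sec:two}
answer the questions in turn, and Section~\ref{sec:alg} gives the resulting
consistent procedure.

\section{Preliminaries and Notation}\label{sec:prelim}

A \emph{law} is a probability distribution $q=(q_y)$ on $\{0,1,2,\dots\}$, and
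$q^{*N}$ is its $N$-fold convolution. We write $\|u\|$ for the distance from $u$
to the nearest integer, $u\wedge v$ for $\min(u,v)$, and $\varphi_v$ for the
centred normal density with variance $v$.

\subsection{Galton--Watson processes}

Throughout, $p$ is a law with mean $\mu>1$ and variance
$\sigma^2\in(0,\infty)$. Its \emph{span} is $d_0=\gcd\{y-y':p_yp_{y'}>0\}$, and
$p$ is \emph{aperiodic} if $d_0=1$. Let $Z_0=1$ and
$Z_{j+1}=\sum_{l=1}^{Z_j}X_{j,l}$, where the $X_{j,l}$ are independent with law
$p$. Let $\FF_j$ be generated by the $X_{j',l}$ with $j'<j$.

We write $\PP^*$ for probability conditioned on survival, and ``almost surely''
refers to $\PP^*$. Almost surely $Z_j/\mu^j$ has a finite positive limit
\cite[Chapter~I]{AN}. The letters $c,C$ denote positive constants whose values
may change. Unless stated otherwise they may depend on $p$, on the sample path
and on parameters that have been fixed. They never depend on $n$, on a generation
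index or on a candidate law.

\subsection{The free system and its optimal laws}

Regard the data as strings $\mathsf A^{Z_0},\dots,\mathsf A^{Z_n}$. The free
system of \cite{LM} contains every production $\mathsf A\to\mathsf A^y$ that
occurs in some derivation of this sequence. Give that production probability
$q_y$. Summing over the derivations yields the likelihood
\begin{equation}\label{eq:lik}
 \prod_{j<n}\pi_j(q),\qquad \pi_j(q)=q^{*Z_j}(Z_{j+1}).
\end{equation}

\begin{df}
A \emph{cap} is a sequence $\kappa_n\in\mathbb N\cup\{\infty\}$, possibly
depending on the data, that tends to infinity almost surely. An \emph{optimal
law} $\hq$ is any measurably chosen maximizer of \eqref{eq:lik} among the laws
with $q_y=0$ for $y>\kappa_n$. Its variance is denoted by $\hs^2$.
\end{df}

A maximizer exists by compactness, since mass above $\max_{j\le n}Z_j$ can be
moved to $0$ without lowering \eqref{eq:lik}. Almost surely the maximum is
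positive for large $n$, since $Z_{j+1}/Z_j$ is bounded.

\begin{example}
The sizes $(1,2,3)$ have four derivations, and their likelihood is
$q_2(2q_0q_3+2q_1q_2)$. The optimal law has $q_1=1/3$ and $q_2=2/3$. Its
likelihood is $8/27$ and its variance is $2/9$.
\end{example}

We put $\hm=\sum_{j<n}Z_{j+1}/\sum_{j<n}Z_j$, which tends to $\mu$ almost surely,
and
\[
 \ell_j(q)=\log\bigl(\sqrt{Z_j}\,\pi_j(q)\bigr),\qquad
 \xi_j=\frac{Z_{j+1}-\mu Z_j}{\sqrt{Z_j}},\qquad
 x_j=x_{n,j}=\frac{Z_{j+1}-\hm Z_j}{\sqrt{Z_j}}.
\]
The function $h(v)=-\frac12\log(2\pi v)-\sigma^2/(2v)$ increases strictly up to
$v=\sigma^2$ and then decreases strictly.

\subsection{Truncated moments}

For a candidate law $q$ with mean $m$, the letter $X$ denotes a variable with law
$q$, and $P,E$ refer to $X$. For real $K\ge1$ define
\begin{gather*}
 V(K)=\Var(X\wedge K),\qquad
 G(K)=\Cov(X,X\wedge K)=\int_0^K E[X-m;X>t]\,dt,\\
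 I(K)=E[X(X\wedge K)],\quad b(K)=K\,E(X-K)_+,\quad D(K)=E[\min(X^3/K,\,KX)].
\end{gather*}
The functions $V,G,I$ are nondecreasing, $I(K)/K$ is nonincreasing, and $G(K)$ is
the variance of $q$ once $K$ bounds its support. Moreover,
\begin{equation}\label{eq:elem}
 V\le G\le V+b,\qquad G\le I\le G+m^2,\qquad K\,E[X;X>K]\le I(K).
\end{equation}
If $m\ge1$ then $D(K)\ge1/K$. If the ratios of consecutive terms of
$K_1<\dots<K_r$ are at least a fixed number greater than one, then summing
geometric series gives
\begin{equation}\label{eq:sumD}
 \sum_l D(K_l)\le C\,I(K_r),\qquad
 \sum_l K_l^2\,P(X>K_l)\le C\,(V(K_r)+m^2).
\end{equation}

\section{Main Questions and Mathematical Tools}\label{sec:tools}

\begin{questionbox}
\textbf{Question 1:} If $\kappa_n=\infty$, does $\hs^2$ converge to $\sigma^2$ in
$\PP^*$-probability?
\end{questionbox}

\begin{questionbox}
\textbf{Question 2:} For which caps does $\hs^2$ converge to $\sigma^2$ in
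$\PP^*$-probability, and how does it behave for larger caps?
\end{questionbox}

Our first tool is the optimality condition in the free system. It is a case of
the gradient condition familiar from mixture models \cite{Lindsay}, and its last
assertion is the result of \cite{Feigin,KL}.

\begin{lm}\label{lm:opt}
Suppose that $q=\hq$ has positive likelihood, and put
$r_j(y)=q^{*(Z_j-1)}(Z_{j+1}-y)/\pi_j(q)$. For every integer
$0\le y\le\kappa_n$,
\begin{equation}\label{eq:opt}
 \sum_{j<n}Z_j\,r_j(y)\le\sum_{j<n}Z_j,
\end{equation}
with equality if $q_y>0$. The law $q$ has finite support and mean $\hm$.
\end{lm}

\begin{proof}
Differentiating the log-likelihood of $(1-t)q+t\delta_y$ at $t=0$ gives
\eqref{eq:opt}. Now $q_yr_j(y)$ is the probability that the first of $Z_j$
independent summands is $y$, given that their sum is $Z_{j+1}$. Hence
$\sum_yq_yr_j(y)=1$, which forces equality on the support of $q$. In particular
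the support lies in $[0,\max_{j\le n}Z_j]$. By symmetry
$Z_j\sum_yyq_yr_j(y)=Z_{j+1}$. Multiplying the equalities by $yq_y$ and summing
gives the mean.
\end{proof}

The equality says that $q_y$ is the expected frequency of
$\mathsf A\to\mathsf A^y$ in a derivation of the data. It is the frequency
formula of \cite[Corollary~4.2]{LM}, averaged over derivations.

The next lemma describes the residuals as seen backwards from generation $n$.

\begin{lm}\label{lm:data}
For positive integers $B,n$ there is an event, on which we call $n$
\emph{$B$-typical}, with the following properties.
\begin{enumerate}
\item $\PP^*(n\text{ is not $B$-typical})\le C/B^4$, where $C$ is not random.
\item Almost surely $n^{-1}\sum_{j<n}\xi_j^2\to\sigma^2$. Almost surely, for each
$B$ there are $C$ and a sequence $\omega(L)\to0$ such that, for all $B$-typical
$n$ and $1\le L\le n$,
\begin{equation}\label{eq:typ}
 \sum_{j=n-L}^{n-1}x_j^8\le CL,\qquad
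 \Bigl|\sum_{j=n-L}^{n-1}(x_j^2-\sigma^2)\Bigr|\le L\,\omega(L).
\end{equation}
In particular $x_j^2\le C(n-j)^{1/4}$.
\item Let $g_1,g_2,\dots$ be independent standard normal variables, and let
\[
 \zeta_i=g_i-(\mu-1)\mu^{-i/2}\sum_{l\ge1}\mu^{-l/2}g_l .
\]
If $\PP^*(\Gamma)>0$, then under $\PP^*(\,\cdot\mid\Gamma)$ the
finite-dimensional distributions of $(x_{n,n-i}/\sigma)_{i\ge1}$ converge to
those of $(\zeta_i)_{i\ge1}$.
\end{enumerate}
\end{lm}

\begin{proof}
Let $\xi'_j$ be $Z_j^{-1/2}\sum_{l\le Z_j}(X_{j,l}\wedge\sqrt{Z_j})$ minus its
conditional mean given $\FF_j$, with $\xi_j'=0$ if $Z_j=0$. Since
$\sigma^2<\infty$ and $Z_j$ grows geometrically, almost surely
\[
 \sum_jZ_j\sum_{y>\sqrt{Z_j}}p_y<\infty,\qquad
 \sqrt{Z_j}\sum_{y>\sqrt{Z_j}}yp_y\to0 .
\]
The conditional Borel--Cantelli lemma therefore gives $\xi_j-\xi'_j\to0$. Also
$\mathbb E[(\xi'_j)^2\mid\FF_j]\to\sigma^2$. By Rosenthal's inequality, each
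conditional moment of $\xi'_j$ is bounded by a non-random constant.

For $r\in\{2,8\}$ put
$\Delta_{j,r}=(\xi'_j)^r-\mathbb E[(\xi'_j)^r\mid\FF_j]$. Burkholder's inequality
gives $\mathbb E(\sum_{j=n-L}^{n-1}\Delta_{j,r})^4\le CL^2$. Call $n$
$B$-typical if $|\sum_{j=n-L}^{n-1}\Delta_{j,r}|\le BL^{7/8}$ for both $r$ and all
$L\le n$. Markov's inequality and $\sum L^{-3/2}<\infty$ prove (i). The case
$L=n$ and the Borel--Cantelli lemma prove the first assertion of (ii).

Averages of a null sequence over $L$ consecutive indices tend to zero uniformly
as $L\to\infty$. Hence \eqref{eq:typ} holds for $\xi'_j$, and then for $\xi_j$.
The identity
\begin{equation}\label{eq:xxi}
 x_j=\xi_j-\sqrt{Z_j}\;\frac{\sum_{l<n}\sqrt{Z_l}\,\xi_l}{\sum_{l<n}Z_l}
\end{equation}
now gives $|x_j-\xi_j|\le C\mu^{-(n-j)/2}$ for $B$-typical $n$, which proves
\eqref{eq:typ}.

For fixed $L$, the central limit theorem and successive conditioning show that
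the conditional law of $(\xi_{n-i}/\sigma)_{i\le L}$ given $\FF_{n-L}$ converges
almost surely to the law of $(g_i)_{i\le L}$. We may assume that $\Gamma$ implies
survival. Since $\PP(\Gamma\mid\FF_{n-L})\to1_\Gamma$ in mean, the same limit
holds given $\Gamma$. By (i) and the bound $|\xi_l|\le C(n-l)^{1/8}$ for typical
$n$, the terms $l<n-L$ in the numerator of \eqref{eq:xxi} are negligible in
probability as $L\to\infty$, uniformly in $n$. This proves (iii).
\end{proof}

We now turn to deterministic estimates. Given a law $q$ and an integer $a$, define
\begin{gather*}
 \chi_q(\theta)=Ee^{2\pi\mathrm i\theta X},\qquad
 \rho(N)=\max_zq^{*\lfloor N/2\rfloor}(z),\\
 \psi(\theta)=E\|\theta(X-a)\|^2,\qquad Q(K)=E[(X-a)^2\wedge K^2].
\end{gather*}
Note that $q^{*N}(z)\le\rho(N)$, and that $\psi(r\theta)\le r^2\psi(\theta)$ for
integers $r$. The first two parts of the next lemma follow the Fourier method of
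Esseen \cite{Esseen} and Hal\'asz \cite{Halasz}.

\begin{lm}\label{lm:conc}
Suppose that $q_a\ge c_0>0$.
\begin{enumerate}
\item $|\chi_q(\theta)|\le e^{-4c_0\psi(\theta)}$.
\item Let $N\ge2$. Then $\rho(N)\le C/\sqrt{NQ(1)}$, with $C$ depending only on
$c_0$. If $\lambda\ge1$, $H$ is a positive integer and
$N\psi(\theta)\ge c_1\min(\Lambda,\lambda^2\|H\theta\|^2)$ for all $\theta$, then
\[
 \rho(N)\le C/\sqrt{NQ(\lambda)}+e^{-\Lambda/C},
\]
with $C$ depending only on $c_0,c_1,H$.
\item For each $\theta$ there is $\phi$ such that, for all $N\ge1$ and $z$,
\[
 q^{*N}(z)\,\|\theta z-\phi N\|^2\le4\rho(N)\,N\psi(\theta).
\]
\item If $f(X)$ has finite variance and $z\ne NEf(X)$, then
\[
 q^{*N}(z)\le\rho(N)\,N\Bigl(P(f(X)\ne X)+\frac{4\Var f(X)}{(z-NEf(X))^2}\Bigr).
\]
\end{enumerate}
\end{lm}

\begin{proof}
(i) If $X'$ is an independent copy of $X$, then
$1-|\chi_q(\theta)|^2\ge8E\|\theta(X-X')\|^2\ge8c_0\psi(\theta)$.

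(ii) The function $\psi/Q(\lambda)$ is an average of the functions
$\|\theta y\|^2/(y^2\wedge\lambda^2)$ over nonzero integers $y$. By Jensen's
inequality, the integral of $e^{-u\psi}$ over an interval of length at most
$1/\lambda$ is at most
\[
 \sup_{y\ge1}\Bigl(\frac y\lambda+1\Bigr)\frac{y\wedge\lambda}{y}
 \sqrt{\frac{\pi}{uQ(\lambda)}}\le\frac4{\sqrt{uQ(\lambda)}} .
\]
By (i) and Fourier inversion, $\rho(N)\le\int_0^1e^{-c_0N\psi}$. Taking
$\lambda=1$ gives the first bound. For the second, use
\[
 e^{-c_0N\psi(\theta)}\le e^{-c_0c_1\Lambda}
 +e^{-c_0N\psi(\theta)/2}\,e^{-c_0c_1\lambda^2\|H\theta\|^2/2}.
\]
For each integer $l\ge0$, the part of $[0,1]$ where
$l\le\lambda\|H\theta\|<l+1$ is covered by $2H$ intervals of length at most
$1/\lambda$. Sum over $l$.

(iv) Split the $N$ summands into halves of sizes $\lfloor N/2\rfloor$ and
$\lceil N/2\rceil$. If the total is $z$, then one half either contains a summand
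with $f(X)\neq X$, or its sum of the terms $f(X)-Ef(X)$ has absolute value at
least $|z-NEf(X)|/2$. Given this half, the other half takes the required value
with probability at most $\rho(N)$. Apply the union bound and Chebyshev's
inequality.

(iii) Let $U\in(-\frac12,\frac12]$ be congruent to $\theta(X-a)$ modulo one, and
let $\phi=a\theta+EU$. If the total is $z$, then the sum of the $N$ terms $U-EU$
is congruent to $\theta z-\phi N$. Argue as in (iv), using
$\Var U\le\psi(\theta)$.
\end{proof}

\begin{df}
Let $c_0>0$ and $R\ge1$. A law $q$ is \emph{$(c_0,R)$-smooth} if there is an
integer $a\le4\mu$ such that $q_a\ge c_0$ and
\[
 \sum_{y\le R^2}q_y\|\theta(y-a)\|^2\ge c_0\min(\|\theta\|^2,1/R)
 \qquad\text{for all }\theta .
\]
\end{df}

Smooth laws satisfy a local limit theorem in which $G$ replaces the variance.

\begin{lm}\label{lm:llt}
Let $q$ be $(c_0,R)$-smooth with mean $m\in[1,2\mu]$. Let $N\ge\max(R^4,C)$ and
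$K=\sqrt N$, and let $z=Nm+xK$ be an integer.
\begin{enumerate}
\item $V(K)\ge c_0^2$ and $K\rho(N)\le C/\sqrt{V(K)}$.
\item If $G(K)\le M$, then $|Kq^{*N}(z)-\varphi_{G(K)}(x)|\le C\,D(K)$.
\item If $G(K)\le M$, $N\ge R^5$ and $x^2\le N^{1/10}$, then
$Kq^{*N}(z)\ge e^{-C(1+x^2)}$.
\end{enumerate}
The constants depend only on $c_0$ and $\mu$, and in (ii) and (iii) also on $M$.
\end{lm}

\begin{proof}
(i) We have $V(K)\ge q_aE(X\wedge K-a)^2\ge c_0^2$, by smoothness at small
$\theta$. Next apply Lemma~\ref{lm:conc}(ii) with $H=1$ and $\lambda=\Lambda=K$,
and use $V(K)\le Q(K)\le N$.

(ii) Write $G=G(K)$, $D=D(K)$ and $\Phi(t)=Ee^{\mathrm it(X-m)/K}$. Expand
$e^{\mathrm iu}-1-\mathrm iu$ to second order on $\{X\le K\}$, and bound it by
$2|u|$ on $\{X>K\}$. Since
\[
 G-E[(X-m)^2;X\le K]=(K-m)E[X-m;X>K]\in[0,D],
\]
we obtain $|N(\Phi(t)-1)+Gt^2/2|\le C(1+|t|^3)D$. Therefore
$|\Phi(t)-e^{-Gt^2/(2N)}|\le C(1+t^4)D/N$. By smoothness and
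Lemma~\ref{lm:conc}(i),
\begin{equation}\label{eq:decay}
 |\Phi(t)|^{N-1}\le e^{-ct^2}+e^{-cK}\qquad(|t|\le\pi K).
\end{equation}
As $G\ge c_0^2$, it follows that
$|\Phi(t)^N-e^{-Gt^2/2}|\le C(1+t^4)D\,(e^{-ct^2}+e^{-cK})$ in this range. Insert
this in
$Kq^{*N}(z)=\frac1{2\pi}\int_{-\pi K}^{\pi K}\Phi(t)^Ne^{-\mathrm itx}\,dt$. The
omitted Gaussian tail is at most $C/K\le CD$.

(iii) Fix a large integer $l_0$. By \eqref{eq:elem} and \eqref{eq:sumD}, one of the
numbers $r=4^l\lceil1+x^2\rceil$ with $0\le l<l_0$ satisfies $D(s)\le C/l_0$,
where $s=\sqrt{N/r}$. Split the summands into $r$ blocks, each of size
$N'\in\{\lfloor s^2\rfloor,\lceil s^2\rceil\}$. For large $N$ we have
$N'\ge N^{4/5}\ge R^4$ and $D(\sqrt{N'})\le2D(s)$. If $l_0$ is large enough, (ii)
shows that a block sum takes each integer value within $4s$ of its mean with
probability at least $c/s$.

Require each of the $r-1$ intermediate partial sums to lie within $s$ of the line
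from $(0,0)$ to $(N,z)$. This leaves at least $s^{r-1}$ choices. In each of them,
every block sum is within $2s+|x|N'/K\le4s$ of its mean. Hence
$q^{*N}(z)\ge s^{r-1}(c/s)^r\ge c^r/K$.
\end{proof}

\section{Determining the Behaviour of the Unrestricted Optimum}\label{sec:one}

To answer Question 1, we first bound the likelihood of an arbitrary law. A law can
raise its largest point probabilities by concentrating on an arithmetically
structured set. The next lemma shows that the data seldom fit such a structure,
even one chosen after the data are seen.

\begin{lm}\label{lm:generic}
Almost surely the following hold for every $\delta>0$.
\begin{enumerate}
\item There are a positive integer $H$ and constants $\eta,C>0$ such that, for all
integers $0\le i\le k$ and all reals $\theta,\phi$ with
$\|H\theta\|\ge\frac14\mu^{-i/2}$,
\[
 \#\{j\in[i,k):\|\theta Z_{j+1}-\phi Z_j\|\le\eta\}\le\delta k+C .
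\]
\item For each $l_0$ there is $\eta'>0$ such that the indices $j$ satisfying
\[
 \min_{1\le l\le l_0}\bigl|Z_{j+1}/Z_j-Z_{j-l+1}/Z_{j-l}\bigr|\le\eta'\mu^{-j/2}
\]
have upper density at most $\delta$.
\item If $p$ is aperiodic, then for all integers $a$ and $d\ge2$ there are
infinitely many $j$ with $Z_{j+1}\not\equiv aZ_j\pmod d$.
\end{enumerate}
\end{lm}

\begin{proof}
It suffices to treat rational $\delta$.

(i) Choose an integer $T$ with $2\mu^4(3/T)^\delta<1$, and put $H=d_0\,T!$. The
Fej\'er kernel $\sum_{|r|<T}(1-|r|/T)e^{2\pi\mathrm iru}$ is nonnegative, and it
is at least $4T/\pi^2$ when $\|u\|\le1/(2T)$. Hence
\[
 \PP\Bigl(\|\theta Z_{j+1}-\phi Z_j\|\le\frac1{2T}\Bigm|\FF_j\Bigr)
 \le\frac{\pi^2}{4T}\Bigl(1+2\sum_{r=1}^{T-1}|\chi_p(r\theta)|^{Z_j}\Bigr).
\]
We have $|\chi_p(\theta)|\le e^{-c\|d_0\theta\|^2}$ and
$\|d_0r\theta\|\ge\|H\theta\|/H$. So the right side is at most $3/T$ when
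$Z_j\|H\theta\|^2\ge C_1$, for a non-random $C_1$.

For fixed $(\theta,\phi)$, count the $j<k$ that satisfy both
$Z_j\|H\theta\|^2\ge C_1$ and $\|\theta Z_{j+1}-\phi Z_j\|\le1/(2T)$. By successive
conditioning, the count reaches $\delta k$ with probability at most
$2^k(3/T)^{\delta k}$. Take a grid in $[0,1]^2$ with mesh at most $\mu^{-2k}$ and
$O(\mu^{4k})$ points. By Borel--Cantelli, for large $k$ the count is below
$\delta k$ at every grid point.

Moving $(\theta,\phi)$ modulo one to the nearest grid point changes
$\|\theta Z_{j+1}-\phi Z_j\|$ by $O(\mu^{-k})$ and $\|H\theta\|$ by
$O(\mu^{-2k})$. For $\theta$ as in (i) and large $k$, the grid point satisfies
$Z_j\|H\theta\|^2\ge C_1$ for all $j\ge i+C$. This proves (i) with
$\eta=1/(4T)$; small $k$ are absorbed in $C$.

(ii) Given $\FF_j$, the event confines $Z_{j+1}$ to $l_0$ intervals of length
$2\eta'Z_j\mu^{-j/2}$. By Lemma~\ref{lm:conc}(ii) applied to $p$, its conditional
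probability is at most $Cl_0\eta'+o(1)$. Apply the strong law for bounded
martingale differences for each rational $\eta'$, and then take $\eta'$ small.

(iii) The conditional law of $Z_{j+1}$ modulo $d$ tends to the uniform law. Apply
the conditional Borel--Cantelli lemma.
\end{proof}

\begin{thm}\label{thm:bound}
Almost surely the following hold, where $q$ ranges over all laws with mean at most
$2\mu$.
\begin{enumerate}
\item There is $C_0$ such that $\sum_{j<n}\ell_j(q)\le C_0n$ for all $n$ and $q$.
\item For each $A$ there is $C$ such that, for large $n$, every $q$ with
$\sum_{j<n}\ell_j(q)\ge-An$ satisfies $\rho(Z_{n-1})\le C/\sqrt{Z_{n-1}}$.
\item If $p$ is aperiodic, then for all $A,\gamma>0$ there is $c_0>0$ such that,
for large $n$, every $q$ with $\sum_{j<n}\ell_j(q)\ge-An$ is
$(c_0,\mu^{\gamma n})$-smooth.
\end{enumerate}
\end{thm}

\begin{proof}
By Markov's inequality, some $a\le4\mu$ has $q_a\ge1/(8\mu+2)$. Use this $a$ in
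$\psi$ and $Q$. Put $\delta=1/200$, and take $H,\eta$ from
Lemma~\ref{lm:generic}(i). Define
\[
 s_j=\min\bigl(n,\ \max(0,-\log_\mu Q(\mu^{j/2}))\bigr),\qquad Y=s_0,\qquad
 i=\lfloor Y/2\rfloor,\qquad \tau=\tfrac14\mu^{-i/2}.
\]
The $s_j$ are nonincreasing, and $s_j\ge Y-j$ because $Q(K)\le K^2Q(1)$. Let $k$ be
the largest integer not exceeding $n$ for which some $\theta_0$ satisfies
\[
 \|H\theta_0\|\ge\tau,\qquad \psi(\theta_0)\le\mu^{-k}.
\]
Since $\psi\le Q(1)\le\mu^{-Y}$, we have $k\ge\lfloor Y\rfloor$. We compare what $q$
gains by being concentrated with what it loses by missing the data.

\emph{The gain.} Let $k'=\min(n,\lceil(1+\delta)k\rceil)$. We claim that
\begin{equation}\label{eq:gain}
 \sqrt{Z_j}\,\rho(Z_j)\le C\mu^{\alpha_j},\qquad
 \alpha_j=\begin{cases}\frac12\min(j,Y),&j<k',\\[2pt]
 \frac12s_{j-k+i},&k'\le j<n.\end{cases}
\end{equation}
This is trivial if $Z_j=1$. The first case follows from $\rho\le1$ and the first
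bound of Lemma~\ref{lm:conc}(ii). In the second case $k<n$, so $Y<n$, and
$\psi(\theta)>\mu^{-k-1}$ whenever $\|H\theta\|\ge\tau$. If $0<\|H\theta\|<\tau$,
this inequality applies to $r\theta$ with $r=\lceil\tau/\|H\theta\|\rceil$. Using
$\psi(r\theta)\le r^2\psi(\theta)$, we get
\begin{equation}\label{eq:psi}
 \psi(\theta)\ge c\,\mu^{-k}\min(1,\mu^i\|H\theta\|^2)\qquad\text{for all }\theta.
\end{equation}
Apply Lemma~\ref{lm:conc}(ii) with $\lambda=\mu^{(j-k+i)/2}$ and
$\Lambda=\mu^{j-k}\ge\mu^{\delta j/(1+\delta)}$. Its exponential term is
$O(\mu^{-j/2})$, and \eqref{eq:gain} follows.

\emph{The first loss.} Let $f_j(X)$ be the point of
$[a-\mu^{j/2},a+\mu^{j/2}]$ nearest to $X$, and let $\nu_j=Ef_j(X)$. Then
\begin{gather*}
 P(f_j(X)\ne X)\le\mu^{-j}Q(\mu^{j/2}),\qquad \Var f_j(X)\le Q(\mu^{j/2}),\\
 |\nu_j-\nu_{j-l}|\le\mu^{-(j-l)/2}Q(\mu^{j/2})\qquad(1\le l\le j).
\end{gather*}
Take $\eta'$ from Lemma~\ref{lm:generic}(ii) with $l_0=3/\delta$ and density
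$\delta/3$. Put $\eta_1=\eta'\mu^{-l_0/2}/3$ and
\[
 \mathcal E_1=\{j:\ |Z_{j+1}/Z_j-\nu_j|<\eta_1\mu^{-j/2}
 \text{ and }Q(\mu^{j/2})<\eta_1\}.
\]
If $j$ and $j-l$ both lie in $\mathcal E_1$, with $1\le l\le l_0$, then $j$
satisfies the inequality in Lemma~\ref{lm:generic}(ii). The other elements of
$\mathcal E_1$ are more than $l_0$ apart. Hence, uniformly in $q$,
\begin{equation}\label{eq:E1}
 |\mathcal E_1\cap[0,t)|\le\delta t+C\qquad\text{for all }t\ge0.
\end{equation}
For $j\notin\mathcal E_1$ we have
\begin{equation}\label{eq:loss1}
 \pi_j\le C\rho(Z_j)\,\mu^{-s_j}.
\end{equation}
Indeed, if $Q(\mu^{j/2})\ge\eta_1$ then $s_j\le C$, and otherwise we apply
Lemma~\ref{lm:conc}(iv) with $f=f_j$.

\emph{The second loss.} Apply Lemma~\ref{lm:conc}(iii) to $\theta_0$, and then
Lemma~\ref{lm:generic}(i). There is a set $\mathcal E_2\subseteq[i,k)$ of at most
$\delta k+C$ indices such that
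\begin{equation}\label{eq:loss2}
 \pi_j\le C\rho(Z_j)\,\mu^{-(k-j)}\qquad(j\in[i,k)\setminus\mathcal E_2).
\end{equation}

\emph{The balance.} Put $\beta_j=0$ on $\mathcal E_1\cup\mathcal E_2$. Outside this
set, put $\beta_j=(s_j+k-j)/2$ if $i\le j<k$, and $\beta_j=s_j$ otherwise. Taking
the geometric mean of \eqref{eq:loss1} and \eqref{eq:loss2} where both apply, we
obtain
\[
 \ell_j(q)\le u_j:=C+(\alpha_j-\beta_j)\log\mu .
\]
All $s_j$ and $\beta_j$ lie in $[0,k+1]$. Since $s_j$ is nonincreasing,
\eqref{eq:E1} and summation by parts give
$\sum_{j\in\mathcal E_1,\,j<n}s_j\le\delta\sum_{j<n}s_j+CY$. Consequently
\begin{align*}
 \sum_{j<n}\alpha_j&\le\tfrac12Yk-\tfrac14Y^2+\delta k^2
   +\tfrac12\sum_{i\le j<n}s_j+Cn,\\
 \sum_{j<k}\beta_j&\ge\tfrac38Y^2+\tfrac14(k-Y/2)^2
   +\tfrac12\sum_{i\le j<k}s_j-2\delta k^2-Cn,\\
 \sum_{k\le j<n}\beta_j&\ge(1-\delta)\sum_{k\le j<n}s_j-\delta k^2-Cn .
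\end{align*}
Here the term $\frac38Y^2$ comes from $s_j\ge Y-j$ for $j<i$. The quadratic terms
without $\delta$ combine to
$\frac{11}{16}Y^2-\frac34Yk+\frac14k^2\ge k^2/22$. Since $1/22-4\delta>1/40$,
\begin{equation}\label{eq:balance}
 \sum_{j<n}\ell_j(q)\le\sum_{j<n}u_j
 \le C_0n-\Bigl(\frac{k^2}{40}+\frac14\sum_{k\le j<n}s_j\Bigr)\log\mu .
\end{equation}
This proves (i).

Suppose now that $\sum_{j<n}\ell_j(q)\ge-An$. Then \eqref{eq:balance} gives
$k\le C\sqrt n$ and $\sum_{j<n}s_j\le Cn$. Hence $s_j\le Cn/(j+1)$ for $j<n$. For
large $n$ this makes $\alpha_{n-1}$ bounded, and \eqref{eq:gain} proves (ii).

\emph{Smoothness.} We may assume $\gamma\le1$. Put $R=\mu^{\gamma n}$. The bound on
$s_j$ at $j=\lfloor\gamma n/20\rfloor$ gives $Q(R^{1/40})\ge c$. By Markov's
inequality, the values $X>R^{1/10}$ contribute at most $2\mu R^{-1/20}$ to this
quantity. So $E[(X-a)^2;X\le R^{1/10}]\ge c/2$ for large $n$. This is the required
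inequality for $\|\theta\|\le\frac12R^{-1/10}$.

For the remaining $\theta$ it suffices to show $\psi(\theta)\ge1/R$, because
$P(X>R^2)\le2\mu/R^2$. Suppose that $\psi(\theta)<1/R$. By \eqref{eq:psi} and
$k\le C\sqrt n$, the number $\theta$ lies within $R^{-1/3}$ of a fraction $r/H$.
This fraction is not an integer, so its reduced denominator $d$ is at least two.
The function $\psi$ is Lipschitz with constant $E|X-a|\le6\mu$. Therefore
\[
 P(X\not\equiv a\bmod d)\le H^2\psi(r/H)\le CR^{-1/3}.
\]
Every $j$ with $Z_{j+1}\not\equiv aZ_j\pmod d$ then has
$\pi_j\le CZ_jR^{-1/3}$. Since $u_j\ge-C\sqrt n$, each fixed such $j$ satisfies
$u_j-\ell_j(q)\ge\frac14\gamma n\log\mu$ for large $n$. There are finitely many
pairs $(a,d)$, and Lemma~\ref{lm:generic}(iii) supplies arbitrarily many such $j$
for each of them. But the differences $u_j-\ell_j(q)$ are nonnegative, and their
sum is at most $(C_0+A)n$. This contradiction proves (iii).
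\end{proof}

The next lemma shows that the theorem applies to optimal laws.

\begin{lm}\label{lm:comp}
For every cap, almost surely
$\liminf_n n^{-1}\sum_{j<n}\ell_j(\hq)\ge h(\sigma^2)$.
\end{lm}

\begin{proof}
Fix a path and a large integer $k\ge\sup_jZ_{j+1}/Z_j$. Truncate $p$ at $k$, mix in
a very small multiple of the uniform law on $\{0,\dots,k\}$, and restore the mean by
mixing in a small mass at $0$ or at $\lceil\mu\rceil+1$. This gives a law $p'$ with
support $\{0,\dots,k\}$, mean $\mu$, and variance $v$ as close to $\sigma^2$ as we
wish. Every $\ell_j(p')$ is finite, and $p'$ is $(c_0,1)$-smooth for some $c_0$.

Lemma~\ref{lm:llt}(ii) gives $e^{\ell_j(p')}=\varphi_v(\xi_j)+O(\mu^{-j/2})$. By
Lemma~\ref{lm:data}(ii) we have $\xi_j^2=o(j)$. Hence
$\ell_j(p')=\log\varphi_v(\xi_j)+o(1)$, and the averages of these terms tend to
$h(v)$. Finally, $p'$ respects the cap for large $n$.
\end{proof}

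\begin{thm}\label{thm:one}
Let $\kappa_n=\infty$. For every law $p$ with $\mu>1$ and $0<\sigma^2<\infty$,
\[
 \liminf_{n\to\infty}\PP^*(\hs^2>T)>0\quad\text{for every }T,
 \qquad\text{and}\qquad
 \limsup_{n\to\infty}\hs^2=\infty\quad\text{almost surely.}
\]
In particular, the answer to Question 1 is always negative.
\end{thm}

\begin{proof}
Let $n$ be large, and write $q=\hq$, $N=Z_{n-1}$, $x=x_{n,n-1}$ and $s=1+\hs$.
Suppose that $x\ge2s$. By Chebyshev's inequality, some integer $w$ within
$2s\sqrt N$ of $(N-1)\hm$ has $q^{*(N-1)}(w)\ge c/(s\sqrt N)$. Since $w\le Z_n$, we
may use the production with $y=Z_n-w$ in \eqref{eq:opt}. As $\sum_{j<n}Z_j\le CN$,
this gives
\[
 \pi_{n-1}(q)\ge\frac{c}{s\sqrt N}.
\]
On the other hand, Lemma~\ref{lm:conc}(iv) with $f(X)=X$, together with
Lemma~\ref{lm:comp} and Theorem~\ref{thm:bound}(ii), gives
$\pi_{n-1}(q)\le Cs^2/(x^2\sqrt N)$. Hence $x^2\le Cs^3$. It follows that
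\[
 \Xi=\sup_n\frac{x_{n,n-1}}{(1+\hs)^{3/2}}<\infty\qquad\text{almost surely.}
\]
The normal variable $\zeta_1$ is nondegenerate. So Lemma~\ref{lm:data}(iii) gives
$\liminf_n\PP^*(\hs^2>T\mid\Gamma)>0$ for every event $\Gamma$ of positive
probability on which $\Xi$ is bounded. This proves the first assertion. It also
shows that each event $\{\Xi\le T,\ \sup_n\hs^2\le T\}$ is null, which proves the
second.
\end{proof}

\section{Determining the Caps That Give Consistency}\label{sec:two}

We now answer Question 2. In this section $p$ is aperiodic.

\begin{thm}\label{thm:two}
Let $p$ be aperiodic, with $\mu>1$ and $0<\sigma^2<\infty$, and let $\kappa_n$ be a
cap.
\begin{enumerate}
\item If $\kappa_n\mu^{-n/2}\to0$ almost surely, then $\hs^2\to\sigma^2$ in
$\PP^*$-probability.
\item Let $n$ run through a non-random subsequence along which
$\liminf\kappa_n\mu^{-n/2}>0$ almost surely. Then
\[
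 \lim_{\varepsilon\downarrow0}\ \liminf_n\
 \PP^*\bigl(\sigma^2+\varepsilon<\hs^2<1/\varepsilon\bigr)=1 .
\]
\end{enumerate}
In particular, a non-random cap gives a consistent estimator if and only if
$\kappa_n=o(\mu^{n/2})$.
\end{thm}

The proof uses three lemmas. In all of them we fix $B$ and a path on which the
preceding almost sure statements hold, and $n$ is large and $B$-typical. We write
$K_j=\sqrt{Z_j}$ and $G_j=G(K_j)$, and similarly $V_j$, $b_j$ and $D_j$. For large
$j$ the $K_j$ increase geometrically, so $G_j$ and $V_j$ are nondecreasing. By
Lemma~\ref{lm:comp} and Theorem~\ref{thm:bound}(iii), for each fixed $\gamma>0$ the
law $\hq$ is $(c_0,\mu^{\gamma n})$-smooth, with $c_0$ independent of $n$.

\begin{lm}\label{lm:seg}
Fix $c_0,\gamma>0$ and a real $A$, and then fix a sufficiently large $M$. Let $q$ be
$(c_0,\mu^{\gamma n})$-smooth with mean $\hm$, and let $6\gamma n\le J=n-L<n$. Let
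$J'$ be the first $j\in[J,n)$ with $G_j>M$, or $n$ if there is none. Then
\[
 \sum_{J\le j<J'}|\ell_j(q)-\log\varphi_{G_j}(x_j)|\le\frac{CL}{\log^3(L+1)},
 \qquad
 \sum_{J'\le j<n}\ell_j(q)\le-A(n-J')+C,
\]
where $C$ does not depend on $L$.
\end{lm}

\begin{proof}
For $J\le j<J'$, Lemma~\ref{lm:llt} shows that $e^{\ell_j}$ and
$\varphi_{G_j}(x_j)$ lie in $[e^{-C(1+x_j^2)},C]$ and differ by at most $CD_j$. So,
for some $C_1$,
\[
 |\ell_j-\log\varphi_{G_j}(x_j)|\le C\min\bigl(1+x_j^2,\ D_je^{C_1x_j^2}\bigr).
\]
By \eqref{eq:elem} and \eqref{eq:sumD}, these $D_j$ have bounded sum. Put
$t=\log(L+1)/(2C_1)$. The indices with $x_j^2\le t$ contribute at most
$C\sqrt{L+1}$. By \eqref{eq:typ}, the others contribute at most $CL/t^3$. This
proves the first bound.

For the second, Lemma~\ref{lm:llt}(i) and Lemma~\ref{lm:conc}(iv) with
$f(X)=X\wedge K_j$ give
\[
 e^{\ell_j}\le C_2\min\Bigl(1,\ V_j^{-1/2},\
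 Z_jP(X>K_j)+\frac{V_j}{(x_j+b_j)^2}\Bigr),
\]
where $C_2\ge1$ does not depend on $M$. Choose $\eta\in(0,\frac12)$ with
$\log C_2+\frac12\log(2\eta)\le-A$. If $V_j>\eta^{-2}$, the minimum is at most
$\eta$. Among the $j\ge J'$ with $V_j\le\eta^{-2}$, all but a bounded number have
$Z_jP(X>K_j)\le\eta$, by \eqref{eq:sumD}. They also have $b_j\ge M-\eta^{-2}$, by
\eqref{eq:elem}. By \eqref{eq:typ}, at least half of the $j\in[J',n)$ have
$|x_j|\le C_3$, where $C_3$ does not depend on $M$. So for large $M$ the minimum is
at most $2\eta$ for at least $(n-J')/2-C$ indices, and it is at most one for the
rest.
\end{proof}

\begin{lm}\label{lm:bulk}
For $q=\hq$ and each fixed $\beta\in(0,1)$, we have
$G_{\lfloor\beta n\rfloor}\to\sigma^2$ along the $B$-typical $n$.
\end{lm}

\begin{proof}
Fix $\gamma<\beta/6$. Apply Lemma~\ref{lm:seg} with $J=\lceil6\gamma n\rceil$ and
$A=1-h(\sigma^2)$. We have
$\log\varphi_{G_j}(x_j)=h(G_j)-(x_j^2-\sigma^2)/(2G_j)$. By \eqref{eq:typ}, the sums
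of $x_j^2-\sigma^2$ over subintervals of $[0,n)$ are uniformly $o(n)$. Since $1/G_j$
is monotone and bounded, summation by parts gives
$\sum_{J\le j<J'}(x_j^2-\sigma^2)/G_j=o(n)$.

Bound the first $J$ terms of the likelihood by Theorem~\ref{thm:bound}(i), and
compare with Lemma~\ref{lm:comp}. We obtain
\[
 \sum_{J\le j<n}\min\bigl(1,\ h(\sigma^2)-h(G_j)\bigr)
 \le(C_0+|h(\sigma^2)|)\,J+o(n).
\]
The summands are nonnegative, and $C_0$ does not depend on $\gamma$. If
$|G_{\lfloor\beta n\rfloor}-\sigma^2|\ge\varepsilon$, then by monotonicity at least
$\min(1-\beta,\beta-6\gamma)n-2$ summands exceed a positive number depending only on
$\varepsilon$ and $\sigma^2$. For small $\gamma$ and large $n$ this is impossible.
\end{proof}

An error of size $o(n)$ says nothing about the last generations. To reach them, we
compare the optimal law with a copy from which the long productions have been
removed.

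\begin{lm}\label{lm:end}
Let $q=\hq$. For each $\varepsilon\in(0,1]$ there is $L_0$ such that
$G_{n-L_0}\le\sigma^2+2\varepsilon$ for all large $B$-typical $n$.
\end{lm}

\begin{proof}
Take $\gamma=1/25$, and put $\tau(L)=\sigma^2+\varepsilon+\varepsilon/\log L$ for
$L\ge3$. By Lemma~\ref{lm:bulk}, $G_{n-L}\le\tau(L)$ for $n/8\le L\le n/2$. Suppose
that this inequality fails for some $3\le L<n/8$, and take the largest such $L$. It
suffices to bound $L$ independently of $n$. No constant below depends on $L$.

We have $G_{n-2L}\le\tau(2L)<\tau(L)<G_{n-L}$. Let $U$ be the least integer with
$U\ge K_{n-2L}$ and $G(U)\ge\tau(2L)$, and put $v=G(U)$. Then
$U\ge c\mu^{3n/8}$. Some $K\in[U-1,U]$ has $G(K)\le\tau(2L)$. Hence
\eqref{eq:elem} and the integral formula for $G$ give
\begin{equation}\label{eq:U}
 E[X;X>U]\le C/U,\qquad \tau(2L)\le v\le\tau(2L)+C/U .
\end{equation}
With $a$ as in the definition of smoothness, let
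\[
 q'=\sum_{y\le U}q_y\delta_y
 +\sum_{y>U}q_y\Bigl(\frac{y-a}{U-a}\,\delta_U-\frac{y-U}{U-a}\,\delta_a\Bigr).
\]
The mass taken from $a$ is at most $C/U^2$. So $q'$ is a law with mean $\hm$ that
respects the cap, and it is $(c_0/2,\mu^{\gamma n})$-smooth. For $a\le K\le U$, the
expectation of $(X-a)(X\wedge K-a)$ is the same under $q$ and $q'$. Thus $I(K)\le C$
for both laws, and \eqref{eq:elem} gives $E[X\wedge K]=\hm+O(1/K)$ for both. It
follows that the function $G'$ belonging to $q'$ satisfies
\begin{equation}\label{eq:Gprime}
 G'(K_j)=G_j\wedge v+O(\mu^{-n/8})\qquad(n/4\le j<n).
\end{equation}
We estimate $\ell_j(q)-\ell_j(q')$ in three ranges.

For $j<n/4$ we have $Z_{j+1}<U$, so only values below $U$ occur in $\pi_j$. On those
values $q'\ge(1-C/U^2)q$. Hence $\ell_j(q)-\ell_j(q')\le CZ_j/U^2$, and the sum over
this range is at most $C$.

For $n/4\le j<n-3L$, note that
$|\chi_q(\theta)-\chi_{q'}(\theta)|\le C|\theta|/U$ by \eqref{eq:U}. Fourier
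inversion and \eqref{eq:decay}, applied to both laws, give
\[
 K_j|\pi_j(q)-\pi_j(q')|\le CK_j/U\le C\mu^{-(n-j)/6}.
\]
By Lemma~\ref{lm:llt}(iii), both $K_j\pi_j(q)$ and $K_j\pi_j(q')$ are at least
$e^{-C(n-j)^{1/4}}$. The sum over this range is therefore also at most $C$.

For $j\ge J=n-3L$, apply Lemma~\ref{lm:seg} to both laws, with
$A=\frac12+\frac12\log(2\pi(\sigma^2+3))$ and $M\ge\sigma^2+3$. For $q'$ the
threshold $M$ is never exceeded. Let $J'$ be the index belonging to $q$, and put
\[
 w_j=\tfrac12(1/v-1/G_j)_+\quad(J\le j<J'),\qquad w_j=1/(2v)\quad(J'\le j<n).
\]
The inequality $\log u\le u-1$ and the choice of $A$ give
\begin{align*}
 \log\varphi_{G_j}(x_j)-\log\varphi_{G_j\wedge v}(x_j)&\le w_j(x_j^2-v)&&(j<J'),\\
 -A-\log\varphi_{v}(x_j)&\le w_j(x_j^2-v)&&(j\ge J').
\end{align*}
The error in \eqref{eq:Gprime} contributes $O(1)$ in total. Adding the three ranges
and using the optimality of $q$, we obtain
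\begin{equation}\label{eq:compare}
 0\le\sum_{J\le j<n}w_j(x_j^2-v)+CL/\log^3L .
\end{equation}
The $w_j$ are nonnegative, bounded and nondecreasing. By \eqref{eq:typ}, the sums of
$x_j^2-\sigma^2-\varepsilon/2$ over the intervals $[j',n)$ are bounded above. Since
$v\ge\sigma^2+\varepsilon$, summation by parts bounds the sum in \eqref{eq:compare}
by $C-\frac\varepsilon2\sum_jw_j$. For $j\ge n-L$ we have
$G_j-v\ge\tau(L)-\tau(2L)-C/U\ge c/\log^2L$, and so $w_j\ge c/\log^2L$. Thus
$L/\log^2L\le CL/\log^3L$, which bounds $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
\emph{Consistency.} Under the hypothesis of (i), for each $L_0$ we eventually have
$\kappa_n\le K_{n-L_0}$. Then
$G_{\lfloor n/2\rfloor}\le\hs^2=G_{n-L_0}$. By Lemmas~\ref{lm:bulk}
and~\ref{lm:end}, almost surely $\hs^2\to\sigma^2$ along the $B$-typical $n$. Letting
$B\to\infty$ in Lemma~\ref{lm:data}(i) proves (i).

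\emph{Boundedness.} Let the cap be arbitrary, let $n$ be large and $B$-typical, and
let $q=\hq$. Lemma~\ref{lm:end} and the monotonicity of $I(K)$ and $I(K)/K$ give
\begin{equation}\label{eq:I}
 I(K)\le C\max(1,K\mu^{-n/2})\qquad\text{for all }K .
\end{equation}
Hence $K_j\pi_j\ge e^{-C(n-j)^{1/4}}$ for $n/4\le j<n$, by Lemma~\ref{lm:llt}(iii).
Let $T$ be large and $y\ge T\mu^{n/2}$. For $j<n/4$ we have $r_j(y)=0$. For
$j\ge n/4$, put $N=Z_j-1$ and $K=\sqrt T\mu^{n/2}$. By \eqref{eq:elem},
\eqref{eq:typ} and \eqref{eq:I}, with constants independent of $T$,
\[
 NP(X>K)\le\frac C{\sqrt T},\qquad NV(K)\le C\sqrt T\mu^n,\qquad
 |Z_{j+1}-NE[X\wedge K]|\le C\mu^{n/2}.
\]
Lemma~\ref{lm:conc}(iv) and Lemma~\ref{lm:llt}(i) now give
$r_j(y)\le CT^{-1/2}e^{C(n-j)^{1/4}}$. The left side of \eqref{eq:opt} is then at
most $CT^{-1/2}\mu^n$. For large $T$ the inequality is strict, so $q_y=0$. Therefore
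$\hs^2\le I(T\mu^{n/2})\le CT$. Together with Lemma~\ref{lm:data}(i), this shows
that $\hs^2$ is bounded in probability.

\emph{Overestimation.} If (ii) fails, there are now $\alpha>0$,
$\varepsilon_n\to0$ and a further subsequence along which
\begin{equation}\label{eq:contra}
 \PP^*(\hs^2\le\sigma^2+\varepsilon_n)\ge4\alpha .
\end{equation}
Choose $B$ and $t_0>0$ so that, for large $n$ in this subsequence, each of the events
``$n$ is $B$-typical'' and ``$\kappa_n\ge\sigma t_0\sqrt{Z_n}$'' has probability at
least $1-\alpha$. Let $\mathcal A_n$ be the intersection of these two events with
the event in \eqref{eq:contra}. Then $\PP^*(\mathcal A_n)\ge2\alpha$. Define
\[
 F_{L,t}(u)=\sum_{i=1}^L\mu^{-i}\exp\bigl(t\mu^{i/2}u_i-t^2\mu^i/2\bigr).
\]

Fix a path, and let $n\to\infty$ through indices for which $\mathcal A_n$ occurs. Put
$K=K_{\lfloor n/2\rfloor}$. By Lemma~\ref{lm:bulk},
\[
 E[(X-\hm)(X-K)_+]=\hs^2-G(K)\to0,
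\]
so $E[X^2;X>2K]\to0$. For $K'$ of order $\mu^{n/2}$ it follows that
$G(K')\to\sigma^2$ and $D(K')\le(2K/K')EX^2+E[X^2;X>2K]\to0$. Take
$y=\lfloor\sigma t\sqrt{Z_n}\rfloor$, where $0<t\le t_0$. For each fixed $i$,
Lemma~\ref{lm:llt}(ii) gives
\[
 r_{n-i}(y)=\frac{\varphi_{\sigma^2}(x_{n-i}-\sigma t\mu^{i/2})}
 {\varphi_{\sigma^2}(x_{n-i})}+o(1).
\]
Divide \eqref{eq:opt} by $Z_n$ and keep the last $L$ terms on the left. For fixed $L$
and $t\le t_0$ we obtain
\begin{equation}\label{eq:F}
 F_{L,t}\bigl((x_{n-i}/\sigma)_i\bigr)\le\frac1{\mu-1}+o(1).
\end{equation}

We show that the limiting residuals violate this inequality. Take $t=\mu^{-k/2}$ and
$t_i=\mu^{(i-k)/2}$. Since $\sum_i\mu^{-i/2}\zeta_i=0$,
\[
 \mu^k\Bigl(F_{\infty,t}(\zeta)-\frac1{\mu-1}\Bigr)
 =\sum_{i\ge1}t_i^{-2}\bigl(e^{t_i\zeta_i-t_i^2/2}-1-t_i\zeta_i\bigr).
\]
A term with $i>k$ is at least $-t_i^{-2}-|\zeta_i|/t_i$. By
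$e^u\ge1+u+u^2/2+u^3/6$, a term with $i\le k$ is at least
$\frac12(\zeta_i^2-1)-t_i(1+|\zeta_i|)^3$. With probability one,
$\zeta_i=O(\log i)$ and $\sum_i|\zeta_i^2-g_i^2|<\infty$. So the right side is at
least
\[
 \tfrac12\sum_{i\le k}(g_i^2-1)-O(\log^3k).
\]
By the law of the iterated logarithm, this is positive for infinitely many $k$.

Hence there are $L$, $\eta>0$ and a finite set $\mathcal T\subset(0,t_0]$ such that
$\max_{t\in\mathcal T}F_{L,t}(\zeta)>1/(\mu-1)+\eta$ with probability greater than
$1-\alpha$. By Lemma~\ref{lm:data}(iii), the same holds for $(x_{n-i}/\sigma)_i$ when
$n$ is large. That event and $\mathcal A_n$ occur together with probability at least
$\alpha$. With probability at least $\alpha$ they therefore occur together for
infinitely many $n$, which contradicts \eqref{eq:F}.
\end{proof}

\section{Algorithm}\label{sec:alg}

The threshold in Theorem~\ref{thm:two} involves the unknown mean, but $\mu^{n/2}$ has
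the same order as the observable $\sqrt{Z_n}$. Algorithm~\ref{alg} uses this to
remove the harmful productions from the free system before the optimization of
\cite{LM} is carried out.

\begin{algorithm}[H]
\caption{Capped Maximum Likelihood}\label{alg}
\begin{algorithmic}[1]
\Procedure{EstimateMoments}{$Z_0,\dots,Z_n$}
\State $\kappa\gets\max\bigl(\lceil Z_n^{1/3}\rceil,\
 \max_{j<n}\lceil Z_{j+1}/Z_j\rceil\bigr)$
\State keep the productions $\mathsf A\to\mathsf A^y$ with $0\le y\le\kappa$
\State let $q$ maximize \eqref{eq:lik} over the laws on $\{0,\dots,\kappa\}$
\State \textbf{return} the mean and the variance of $q$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The second entry of the maximum ensures that the data have a derivation. Almost
surely $\kappa\to\infty$ and $\kappa=o(\mu^{n/2})$. By Lemma~\ref{lm:opt} and
Theorem~\ref{thm:two}(i), both outputs are consistent for every aperiodic
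supercritical law with finite variance. No bound on the support or the moments of
that law needs to be known. The guarantee concerns a global maximizer, and we make no
claim about the time needed to find one.

\section{Conclusion}

Treating a branching process as a one-letter stochastic L-system, and testing the
optimal system against all productions of the free system, has answered both
questions.
\begin{enumerate}
\item The unrestricted maximum likelihood estimator of the offspring variance is
inconsistent for every supercritical law with finite positive variance.
\item For aperiodic laws, a non-random cap $\kappa_n\to\infty$ gives consistency
exactly when $\kappa_n=o(\mu^{n/2})$. At or above that scale the estimator is too
large by an amount of order one.
\end{enumerate}
The second answer has been proved only for aperiodic laws. Its extension to periodic
laws remains open, as does the existence of a limit distribution for the excess
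$\hs^2-\sigma^2$.

\end{document}
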